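# The Exact Price of Misspecification in Large-Scale Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Information criteria for high-dimensional misspecified models come with sufficient conditions for consistency, but these do not say what the best procedure can achieve. We show that selection in a misspecified generalized linear model is asymptotically the same problem as selection in a correctly specified Gaussian linear model. The Gram matrix of that model is $nAH^{-1}$, where $A$ is the Hessian and $H$ the covariance contrast matrix of all covariates, active or not. Risk functions transfer in both directions at the cost of an arbitrarily small fraction of the sample. The true distribution, including that of the covariates, is restricted only through moments, and neither matrix needs to be sparse. For selection consistency and quadratic losses, the equivalence holds when the logarithmic complexity of the model space is $o(\sqrt n)$, and this range is sharp. In a narrower range it holds for all bounded losses. As consequences, we obtain exact minimax selection thresholds and show that the criterion HGBIC$_p$, however its penalty is scaled, can have arbitrarily low efficiency.

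## 1 Introduction

When the number of covariates $p$ far exceeds the sample size $n$, variables are usually selected by fitting a simple working model that is not believed to be true. The analyst then pays both for searching many models and for using the wrong likelihood. This paper determines the combined cost.

The cost of the search is addressed by the extended and generalized information criteria [5, 11], and more recently by [25, 28]. The study of misspecified likelihoods goes back to [27]; see [2] for high-dimensional inference. Lv and Liu [19] showed that misspecification enters the classical selection principles through a covariance contrast matrix. Demirkaya, Feng, Basu and Lv [8] carried this to ultra-high dimensions and proposed HGBIC$_p$. They asked how the two effects act together, and left open whether their criterion or its rescaled versions are optimal.

Exact optimality results are available mainly for correctly specified Gaussian models. They cover the sequence model [3, 9, 13], independent designs [21, 26], and sparse Gram matrices [15]. For general Gaussian designs, [12] gives the sample complexity up to constants. For moment restrictions in fixed dimension, the efficiency bound is the Godambe information [14, 29]. We know of no counterpart of this bound that governs selection among exponentially many misspecified models.

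An example shows what such a result must capture. Let $Y$ take the values $0,\sqrt2,-\sqrt2$ with probabilities $1/2,1/4,1/4$. For even $p$, let $K_\rho$ be block diagonal with $2\times2$ correlation matrices of correlation $\rho$ as blocks. Fix $\rho\in(0,1)$ and put

$$x=\theta Ye_j+z,\qquad z\mid Y\sim\begin{cases}N(0,K_\rho),&Y\neq0,\\ N(0,K_{-\rho}),&Y=0.\end{cases}\tag{1}$$

The best linear working model uses covariate $j$ only. The covariates are uncorrelated, and for small $\theta$ every one-variable model has covariance contrast close to one. We show that HGBIC$_p$, under any scaling of its penalty, needs $n\theta^2$ to be about $2\log p$ or more to find $j$. Yet $2(1-\rho^2)\log p$ is enough. The score of an inactive covariate reveals part of the noise in the score of the active one, as with the auxiliary instruments of [7].

We make three contributions. First, we prove a two-sided equivalence between misspecified selection and Gaussian selection. It applies to arbitrary model structures and preserves whole risk functions. Second, we find the exact range of complexity in which it holds for quadratic losses and for problems with boundedly many actions. Third, we derive exact thresholds and answer the optimality question of [8] in the negative.

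The proofs use several earlier ideas. Comparison of experiments, localization and Poissonization come from [17, 22]. Comparing observations by their effect on posterior variances underlies the less-noisy ordering of channels [20, 23]. Smooth maxima are used in [6], and entropy serves as a budget in [24]. The main new step handles the unknown $p\times p$ Hessian, which cannot be estimated in operator norm. We show that whenever it differs appreciably between competing hypotheses, an observation is unusually informative about which hypothesis holds. The entropy of the model space limits how often this can happen.

Section 2 defines the two problems, Section 3 states the equivalence, and Section 4 applies it. Section 5 discusses limitations. The main proofs are in Appendix A and the lemmas in Appendix B.

## 2 Misspecified selection and its Gaussian counterpart

### 2.1 Model misspecification

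We observe $n$ independent copies of $W=(x,Y)\in\mathbb R^p\times\mathbb R$ with unknown law $P$. The design is thus random, whereas it is fixed in the theory of [8]. The working generalized linear model has log-likelihood $Yx^T\beta-b(x^T\beta)$ and score

$$\psi(\beta)=\psi(W,\beta)=x\{Y-b'(x^T\beta)\}.$$

The best working parameter $\beta_P$ solves $E_P\psi(\beta)=0$, and its support is the oracle working model. Define

$$A_P=E_P\{b''(x^T\beta_P)xx^T\},\qquad B_P=E_P\{\psi(\beta_P)\psi(\beta_P)^T\}.$$

The covariance contrast matrix and the Godambe information are

$$H_P=A_P^{-1}B_P,\qquad G_P=A_PB_P^{-1}A_P=A_PH_P^{-1}.$$

All four matrices are $p\times p$. The statistician knows that $P$ lies in a class $\mathcal P$ whose members have $\beta_P\in\Theta$. The set $\Theta$ may encode sparsity, groups, hierarchy, minimum signal strength or any other structure.

### 2.2 Selection problems and the Gaussian model

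Write $\mathcal G(tG)$ for the experiment in which one observes

$$Z\sim N\big(\beta,(tG)^{-1}\big),\qquad\beta\in\Theta .$$

It is equivalent to linear regression with standard normal errors and Gram matrix $tG$. Rules in either experiment may be randomized.

**Definition 1.** A *selection problem* consists of a set of actions and a family $\mathcal L$ of losses, of one of two kinds.

- **(Q)** The actions are vectors, and the only loss is $L(\beta,a)=\|a-f(\beta)\|^2$ for a map $f$ from $\Theta$ to a Euclidean space.
- **(B)** There are $N\ge2$ actions, and each $L\in\mathcal L$ is an arbitrary function with values in $[0,1]$.

Case (Q) covers selection consistency. Let $f(\beta)$ be the unit vector indexed by $\operatorname{supp}(\beta)$. Then the risk can be made to vanish if and only if the selection error can. In case (B), the actions can be candidate models, and $\mathcal L$ can contain both the false discovery and the false negative proportions.

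## 3 Asymptotic equivalence

### 3.1 Technical conditions

The function $b$ and the constants $M,R\geq 1$ are fixed. All other objects may vary with $n$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|v\|_G^2=v^TGv$.

**Condition 1.** We have $0<b''\le M$ and $|b'''|\le M$. The set $\Theta$ lies in the ball of radius $R$ about the origin. Every $P\in\mathcal P$ is *regular*, meaning that $\|\beta_P\|\le R$, the eigenvalues of $A_P$ and $B_P$ lie in $[M^{-1},M]$, and

$$E_PY^{12}+\sup_{\|v\|=1}E_P(v^Tx)^{12}\le M.$$

**Condition 2.** For some $D\ge\log n$, the set $\Theta$ has a $1/n$-net $\mathcal N\subset\Theta$ with at most $e^D$ points. In addition:

- In case (Q), $f$ takes at most $e^D$ values, $\|f(\beta)-f(\beta')\|\le M(1+\sqrt{n/D}\,\|\beta-\beta'\|)$, and $D=o(\sqrt n)$.
- In case (B), $N\le e^D$, the vector $(L(\beta,a))_a$ takes at most $e^D$ values as $(\beta,L)$ varies, and $D\log N=o(\sqrt n)$.

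**Condition 3.** The symmetric matrices $G^-$ and $G^+$ have eigenvalues in a fixed compact subset of $(0,\infty)$.

(i) Every $(A,B)$ in the convex hull of $\{(A_P,B_P):P\in\mathcal P\}$ satisfies $AB^{-1}A\succeq G^-$.

(ii) There is a constant $\eta_0>0$ with the following property. For each $u\in\Theta$, some $P_u\in\mathcal P$ has parameter $u$ and $G_{P_u}\preceq G^+$. Moreover, $\mathcal P$ contains every $P$ with $\beta_P\in\Theta$, $\|\beta_P-u\|\le\eta_0$ and $|dP/dP_u-1|\le\eta_0$.

Condition 1 covers linear and logistic working models. We have not tried to minimize the number of moments. For selecting among $s$-sparse vectors with $p\ge n$, one can take $D\asymp s\log p$. Case (Q) then requires $s\log p=o(\sqrt n)$. Case (B), with every model of size at most $s$ as an action, requires $s\log p=o(n^{1/4})$.

Condition 3 gives a floor and a ceiling for the least favorable information in $\mathcal P$. In two basic examples they are arbitrarily close.

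**Example 1 (given Hessian and contrast).** Let $P_0$ be any law that is regular with $M/2$ in place of $M$, and let $\Theta$ lie within $o(1)$ of $\beta_{P_0}$. For a small constant $\eta$, let $\mathcal P$ contain all regular laws with $\beta_P\in\Theta$ and

$$\|A_P-A_{P_0}\|\le\eta,\qquad\|B_P-B_{P_0}\|\le\eta .$$

These laws need not be close to $P_0$ in total variation. For large $n$, Condition 3 holds with $G^\pm=(1\pm C\eta)G_{P_0}$, where $C$ depends only on $M$. Part (i) holds because the constraints are convex. For part (ii), take $P_u$ from Lemma 4 with a tolerance much smaller than $\eta$. By Lemma 1, small changes in the density ratio and the parameter change $A$ and $B$ only slightly.

**Example 2 (bounded contrast, unknown design).** Let $\Sigma$ have eigenvalues bounded away from zero and infinity, and fix $\lambda>0$. Let $\mathcal P$ contain all regular laws with $\beta_P\in\Theta$ and

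$$A_P\succeq\Sigma,\qquad\lambda_{\max}(H_P)\le\lambda .$$

The second constraint means $B_P\preceq\lambda A_P$. Both are convex, so part (i) holds with $G^-=\Sigma/\lambda$. For the linear working model and $M$ large enough, part (ii) holds with $G^+=(1+\eta)^2\Sigma/\lambda$ for every fixed $\eta\in(0,1)$. To see this, let $P_u$ have $x\sim N(0,(1+\eta)\Sigma)$ and $Y\mid x\sim N(x^Tu,\lambda/(1+\eta))$. Both constraints then hold with slack.

### 3.2 Transfer of risk functions

The first theorem says that whatever can be done in the Gaussian model can be done under misspecification.

**Theorem 1.** *Assume Conditions 1, 2 and 3(i), and fix $\delta\in(0,1)$. For every rule $a^*$ in $\mathcal G((1-\delta)nG^-)$ there is a rule $\hat a$ based on $W_1,\dots,W_n$ such that*

$$E_PL(\beta_P,\hat a)\le E_{\beta_P}L(\beta_P,a^*)+o(1)$$

*uniformly over $P\in\mathcal P$ and $L\in\mathcal L$.*

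The second says that nothing more can be done.

**Theorem 2.** *Assume Conditions 1, 2 and 3(ii), and fix $\delta\in(0,1)$. For every rule $\hat a$ based on $W_1,\dots,W_n$ there is a rule $a^*$ in $\mathcal G((1+\delta)nG^+)$ such that*

$$E_\beta L(\beta,a^*)\le\sup_{P\in\mathcal P:\,\beta_P=\beta}E_PL(\beta,\hat a)+o(1)$$

*uniformly over $\beta\in\Theta$ and $L\in\mathcal L$.*

In particular, the minimax risk $\mathcal R_n$ over $\mathcal P$ and the Gaussian minimax risks $\mathcal R^*$ satisfy

$$\mathcal R^*\big((1+\delta)nG^+\big)-o(1)\le\mathcal R_n\le\mathcal R^*\big((1-\delta)nG^-\big)+o(1).$$

In case (Q), all the remainders are $O(D^2/n)$. The theorems hold at every $\beta$, so they also transfer adaptation to unknown sparsity and signal strength.

This answers the question of how the two effects combine. In Example 1, misspecification replaces the Gram matrix $nA$ by $nAH^{-1}$. Dimensionality then acts exactly as it does in a Gaussian linear model with that Gram matrix.

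### 3.3 Sharpness of the range

**Theorem 3.** *Consider Example 2 with the linear working model, $\Sigma=I/2$, $\lambda=1$ and $M$ large. Let $c\sqrt n\le D\le n$ for a constant $c>0$. There are a dimension $p$ and a set $\Theta$ of at most $e^D$ points for which the conclusion of Theorem 1 fails for every $\delta\in(0,1)$. It fails for the problem of deciding whether covariate 1 is active, under both zero-one and quadratic loss.*

The obstruction is the unknown Hessian. If the working model is linear and all $P\in\mathcal P$ share the same $A_P$, then Theorem 1 holds in case (Q) for all $D=o(n)$; see the end of Section A.2.

## 4 Consequences for model selection

### 4.1 Exact minimax thresholds

**Corollary 1.** *Consider Example 2 with the linear working model, $\Sigma=\alpha I$ for a constant $\alpha>0$, and $M$ large. Let $p\ge n$, $s\ge1$ and $s\log p=o(\sqrt n)$. Let $\Theta_s$ be the set of $s$-sparse vectors of norm at most $R$, and put*

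$$\mu^*=\sqrt{\frac{\lambda}{\alpha n}}\Big(\sqrt{2\log p}+\sqrt{2\log s}\Big).$$

*(i) Let $\Theta$ consist of the vectors in $\Theta_s$ whose nonzero entries have magnitude at least $\mu$. For fixed $\epsilon\in(0,1)$,*

$$\inf_{\widehat{\mathfrak M}}\sup_{P\in\mathcal P}P\big\{\widehat{\mathfrak M}\ne\operatorname{supp}(\beta_P)\big\}\to\begin{cases}0,&\mu\ge(1+\epsilon)\mu^*,\\1,&0<\mu\le(1-\epsilon)\mu^*.\end{cases}$$

*(ii) For $\Theta=\Theta_s$,*

$$\inf_{\hat\beta}\sup_{P\in\mathcal P}E_P\|\hat\beta-\beta_P\|^2=(2+o(1))\frac{\lambda s\log(p/s)}{\alpha n}.$$

Thus a contrast bounded by $\lambda$ costs exactly a factor $\lambda$ in sample size. In the minimax sense, nonlinearity, heteroscedasticity, polynomial tails and unknown dependence among the covariates cost nothing further. The upper bounds hold for every working model in Condition 1.

### 4.2 Efficiency of HGBIC$_p$

The family of criteria proposed in [8] is

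$$\mathrm{HGBIC}_{p,\zeta}(\mathfrak M)=-2\ell_n(\hat\beta_{\mathfrak M})+\zeta\Big\{2|\mathfrak M|\log(p\sqrt n)+\operatorname{tr}\widehat H_{\mathfrak M}-\log|\widehat H_{\mathfrak M}|\Big\}.$$

Here $\hat\beta_{\mathfrak M}$ maximizes the working log-likelihood $\ell_n$ on model $\mathfrak M$, and $\widehat H_{\mathfrak M}$ is the plug-in contrast matrix of that model.

**Corollary 2.** *Consider (1) with the linear working model, $p\ge n$, $\log p=o(\sqrt n)$ and $\theta=\sqrt{c\log p/n}$, where $2(1-\rho^2)<c<2$.*

*(i) Some rule selects the oracle model with probability tending to one, uniformly in $j$. It does so uniformly over a class as in Example 1 that contains these laws.*

*(ii) With probability tending to one, there is no $\zeta>0$ for which $\{j\}$ minimizes $\mathrm{HGBIC}_{p,\zeta}$, even among models of size at most one.*

The relative efficiency of the whole family is therefore at most $1-\rho^2$ in this example, even if $\zeta$ is chosen from the data.

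## 5 Discussions

Theorems 1 and 2 reduce questions of optimality under misspecification to questions about Gaussian linear models. They confirm the central role that [8, 19] give to the covariance contrast matrix. They also show that it acts multiplicatively, and that its entries outside the candidate model matter.

The results have three limitations. The rule in Theorem 1 comes from a minimax argument, depends on the class $\mathcal P$, and is not claimed to be efficiently computable. The two theorems match only when $G^-$ and $G^+$ can be taken close, as in the examples. Finally, the condition $D\log N=o(\sqrt n)$ is shown to be sharp only for bounded $N$. The nonequivalence examples of [1] suggest that some restriction on the number of actions is needed.

## A Proofs of main results

Constants $C,c>0$ may depend on $\delta$, on $b$ and on the constants in the conditions. We write $\beta^\flat$ for a nearest point of $\mathcal N$ to $\beta$, and set $r=C_0\sqrt{D/n}$ for a large constant $C_0$.

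In case (Q) put $\gamma=1$. In case (B) put $\gamma=k_n\log N$, where $k_n\to\infty$ slowly. Since $D(\log N)^3\le(D\log N)^2=o(n)$, in both cases we can arrange that

$$\gamma^2D^2/n\to0,\qquad\gamma^3r^2\to0.\tag{2}$$

### A.1 Reduction to posterior functionals

We use the minimax theorem [10] in the following form. If $F_i$ is any family of real, convex, lower semicontinuous functions on a compact convex set, then

$$\min_d\sup_iF_i(d)=\sup_\pi\min_d\sum_i\pi_iF_i(d),\tag{3}$$

where $\pi$ ranges over finitely supported distributions. In case (Q) we may restrict actions to the convex hull of $f(\Theta)$, where the loss is at most $Cn/D$. In case (B), rules take values in the simplex of randomized actions.

A *state* is a pair $(P,L)$. Attach to it the parameter $\beta_P$ and a vector $f$, equal to $f(\beta_P)$ in case (Q) and to $(L(\beta_P,a))_a$ in case (B). Let $J$ be a random state with finitely many values, whose parameter $\beta_J$ always lies within $r$ of a point $o\in\mathcal N$.

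For a distribution $\pi$ of $J$, put $\bar f=E_\pi f$ and

$$\Phi(\pi)=\begin{cases}E_\pi\|f-\bar f\|^2&\text{in case (Q)},\\-\gamma^{-1}\log\sum_ke^{-\gamma\bar f_k}&\text{in case (B)}.\end{cases}$$

This equals the minimal expected loss under $\pi$ in case (Q). In case (B) it is within $\gamma^{-1}\log N=o(1)$ of that loss.

Let $O$ be an observation whose law depends on $J$, and let $\pi'$ be the update of $\pi$ given $O$. For a functional $\Psi$, with $\bar\beta=E_\pi\beta_J$, define

$$\Delta\Psi(\pi)=\Psi(\pi)-E\Psi(\pi'),\qquad\Gamma\Psi(\pi)=-\frac12\sum_{i,j}\pi_i\pi_j\,\partial_{ij}\Psi(\pi)\,(\beta_i-\bar\beta)^TG(\beta_j-\bar\beta).$$

These are the expected decreases of $\Psi$ per observation and per unit of Gaussian information. By Lemma 2, a pointwise comparison of the two gives a comparison of Bayes risks.

To treat both cases together, we define weights $\omega_k$ and centered variables $g_k$. In case (Q), let $\omega_k=1$ and $g_k=f_k-\bar f_k$. In case (B), let

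$$\nu_k=\frac{e^{-\gamma\bar f_k}}{\sum_le^{-\gamma\bar f_l}},\qquad\omega_k=\frac{\gamma\nu_k}2,\qquad g_k=f_k-\bar f_k-\sum_l\nu_l(f_l-\bar f_l).$$

Put $c_k=E_\pi(g_k\beta_J)$ and $X_k=E(g_k\mid O)$. Differentiation and Condition 2 give

$$\Gamma\Phi=\sum_k\omega_k\|c_k\|_G^2,\qquad\sum_k\omega_kE_\pi g_k^2\le C\gamma.\tag{4}$$

Since $E\pi'=\pi$, we also have

$$\Delta\Phi=\sum_kEX_k^2\ \text{ in case (Q)},\qquad\Delta\Phi=\gamma^{-1}E\log\sum_k\nu_ke^{-\gamma X_k}\ \text{ in case (B)}.\tag{5}$$

In case (B), moreover, $|g_k|\le2$, $\|c_k\|\le2r$ and $\sum_k\nu_kX_k=0$.

### A.2 Proof of Theorem 1

Write $G=G^-$. We first reduce the theorem to a comparison of Bayes risks. We then bound the effect of the unknown Hessian, compare one-step decreases, and integrate.

**Part I: localization.** Apply Lemma 3 to the first $\lfloor\delta n/4\rfloor$ observations. It gives a point $o\in\mathcal N$ within $r$ of $\beta_P$, except with probability $e^{-2D}$. The exceptional event adds $O(1/n)$ to the risk. It therefore suffices to construct, for each fixed $o$, a rule with the stated property for all $P$ with $\|\beta_P-o\|\le r$, using the remaining observations.

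We discretize these observations. Let $O$ be $W$ rounded to a fine grid if $W$ lies in a large ball, and let $O=0$ otherwise. Put $\tilde\psi(u)=\psi(O,u)$. For fixed $n$, the sixth moments of $\|\psi(u)\|$ are bounded and $W$ is tight, both uniformly over regular laws. As $\psi$ is continuous, the ball and the grid can be chosen so that

$$E_P\|\tilde\psi(u)-\psi(u)\|^4\le n^{-4}\qquad(u\in\mathcal N,\ P\in\mathcal P).$$

Rules based on the discretized sample form a compact convex set, and risks are continuous and convex on it. Apply (3) to the risk minus the Gaussian risk of $a^*$. It remains to show that, for every finitely supported prior, the Bayes risk of the discretized sample exceeds the Gaussian Bayes risk by at most $o(1)$, uniformly in the prior.

**Part II: the unknown Hessian.** Define the label $U=(\beta_J^\flat,f)$, and let $\mathcal H(\pi)\in[0,2D]$ be its entropy. Fix any $\pi$. For a label $\ell$ of probability $q_\ell>0$, let $u_\ell$ be its first component. Let $\bar\beta_\ell=E_\pi(\beta_J\mid U=\ell)$, and let $Q_\ell$ be the law of $O$ given $U=\ell$. Put

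$$\bar Q=\sum_\ell q_\ell Q_\ell,\qquad h_\ell^2=\sum\big(\sqrt{Q_\ell}-\sqrt{\bar Q}\big)^2 ,$$

where the last sum runs over the values of $O$. Then

$$\Delta\mathcal H=\sum_\ell q_\ell\,\mathrm{KL}(Q_\ell\|\bar Q)\ge\sum_\ell q_\ell h_\ell^2,\qquad\Gamma\mathcal H=\frac12\sum_\ell q_\ell\|\bar\beta_\ell-\bar\beta\|_G^2\le Cr^2.\tag{6}$$

Let $\bar A$ and $\bar B$ be the $\pi$-averages of $A_P$ and $B_P$. We claim that

$$E_{Q_\ell}\tilde\psi(o)=\bar A(\bar\beta_\ell-o)+\varepsilon_\ell,\qquad\|\varepsilon_\ell\|\le Cr(h_\ell+r).\tag{7}$$

The point is that the same matrix $\bar A$ serves for every label.

To prove (7), write $\tilde\psi(o)=\tilde\psi(u_\ell)+V_\ell$. Every state with label $\ell$ has its parameter within $1/n$ of $u_\ell$. Hence $\|E_{Q_\ell}\tilde\psi(u_\ell)\|\le C/n\le Cr^2$. Applying Lemma 1(b) to every state, whatever its label, and averaging gives

$$\|E_{\bar Q}V_\ell-\bar A(u_\ell-o)\|\le Cr^2.$$

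For any unit vector $v$, the Cauchy–Schwarz inequality and Lemma 1(a) give

$$|(E_{Q_\ell}-E_{\bar Q})v^TV_\ell|\le h_\ell\big\{2E_{Q_\ell}(v^TV_\ell)^2+2E_{\bar Q}(v^TV_\ell)^2\big\}^{1/2}\le Crh_\ell .$$

These three bounds and $\|u_\ell-\bar\beta_\ell\|\le1/n$ prove (7).

Each $g_k$ is a centered function of $U$. By (7),

$$E\{X_k\tilde\psi(o)\}=E\{g_k\tilde\psi(o)\}=\bar Ac_k+d_k,\qquad d_k=E_\pi(g_k\varepsilon_U).$$

By the Cauchy–Schwarz inequality, (4) and (6),

$$\sum_k\omega_k\|d_k\|^2\le C\gamma r^2(\Delta\mathcal H+r^2).\tag{8}$$

**Part III: the value of one observation.** Put $w_k=\bar B^{-1}\bar Ac_k$ and $t_k=w_k^T\tilde\psi(o)$. We show that, uniformly in $\pi$,

$$\Delta\Phi\ge\sum_k\omega_k\big\{2E(X_kt_k)-Et_k^2-o(1)\|w_k\|^2\big\}.\tag{9}$$

In case (Q) this follows from (5) and $X_k^2\ge2X_kt_k-t_k^2$.

In case (B), put $\eta=(\gamma^3r^2)^{1/4}$, which tends to zero by (2). Let $y_k$ be $\gamma t_k$ clipped to $[-\eta,\eta]$, and define the probability vector

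$$\nu_k'=\nu_k\Big(1-y_k+\sum_l\nu_ly_l\Big).$$

Taylor expansion gives $\mathrm{KL}(\nu'\|\nu)\le\frac12(1+C\eta)\sum_k\nu_ky_k^2$. Using the Gibbs variational inequality and $\sum_k\nu_kX_k=0$, we get

$$\gamma^{-1}\log\sum_k\nu_ke^{-\gamma X_k}\ge-\sum_k\nu_k'X_k-\gamma^{-1}\mathrm{KL}(\nu'\|\nu)\ge\sum_k\nu_k\Big\{y_kX_k-\frac{(1+C\eta)\gamma}2t_k^2\Big\}.$$

Here $|X_k|\le2$ and $\|w_k\|\le Cr$. By Lemma 1(a), $Et_k^2\le C\|w_k\|^2$ and

$$E|y_k-\gamma t_k|\le\gamma^4\eta^{-3}Et_k^4\le C\gamma^4\eta^{-3}r^2\|w_k\|^2=C\gamma\eta\|w_k\|^2 .$$

Taking expectations proves (9).

Lemma 1(a) also gives $Et_k^2\le w_k^T\bar Bw_k+Cr\|w_k\|^2$. By Condition 3(i),

$$w_k^T\bar Ac_k=w_k^T\bar Bw_k=c_k^T\bar A\bar B^{-1}\bar Ac_k\ge\max\big\{\|c_k\|_G^2,\ M^{-1}\|w_k\|^2\big\}.$$

For large $n$, the expression in braces in (9) is therefore at least

$$w_k^T\bar Bw_k-2\|w_k\|\|d_k\|-o(1)\|w_k\|^2\ge(1-\delta/4)\|c_k\|_G^2-C\|d_k\|^2.$$

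Combining this with (4) and (8) gives

$$\Delta\Phi\ge(1-\delta/4)\Gamma\Phi-C_1\gamma r^2(\Delta\mathcal H+r^2).\tag{10}$$

**Part IV: interpolation.** Let $\Psi=\Phi+C_1\gamma r^2\mathcal H$. By (6) and (10), for every $\pi$,

$$\Delta\Psi-(1-\delta/4)\Gamma\Psi\ge-C\gamma r^4 .$$

Apply Lemma 2 with $T=(1-\delta/2)n$ and $\vartheta=1-\delta/4$, noting that $\vartheta T\ge(1-\delta)n$. Since $|\Psi-\Phi|\le C\gamma r^2D$, the Bayes risk from a Poisson$(T)$ number of observations exceeds that in $\mathcal G((1-\delta)nG)$ by at most

$$C\gamma(nr^4+r^2D)\le C\gamma D^2/n,$$

plus $2\gamma^{-1}\log N$ in case (B). This is $o(1)$ by (2).

The Poisson count exceeds the available sample size, which is at least $(1-\delta/4)n$, with probability at most $e^{-cn}$. The Bayes risks here are bounded and decrease with the sample size. The same comparison therefore holds for the fixed sample, which proves Theorem 1. ∎

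Suppose that the working model is linear and $A_P$ is common to all $P$. Then (7) holds with $\|\varepsilon_\ell\|\le1/n$, so the entropy term is not needed. In case (Q) the argument then requires only $r\to0$. This proves the remark after Theorem 3.

### A.3 Proof of Theorem 2

Write $G=G^+$. By randomization, split the Gaussian observation into independent observations $Z'$ and $Z''$ with precisions $\delta nG/2$ and $(1+\delta/2)nG$. Let $o$ minimize $\|Z'-u\|_G$ over $u\in\mathcal N$. If $o\ne\beta^\flat$, comparison with $\beta^\flat$ gives

$$\|o-\beta^\flat\|_G\le2\|\beta-\beta^\flat\|_G+2\max_{u\in\mathcal N\setminus\{\beta^\flat\}}\frac{(Z'-\beta)^TG(u-\beta^\flat)}{\|u-\beta^\flat\|_G}.$$

By a union bound, $\|o-\beta\|\le r$ except with probability $e^{-2D}$. As before, we may fix $o$ and restrict attention to this ball.

Fix a small constant $\eta\le\min(\eta_0,1/2)$. For each $\beta\in\Theta$ in the ball, Lemma 4 gives a law with parameter $\beta$ and density $1+\xi_\beta$ with respect to $P_o$. These laws belong to $\mathcal P$ by Condition 3(ii).

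Rules based on $Z''$ form a weak-star compact convex subset of $L^\infty$, on which risks are convex and lower semicontinuous. By (3), it suffices to show that, for every finitely supported prior on these laws and on $\mathcal L$, the Gaussian Bayes risk exceeds that of the sample by at most $o(1)$.

Take $O=W$ and fix $\pi$. The predictive density is $1+\bar\xi$, where $\bar\xi=E_\pi\xi_{\beta_J}$, and

$$X_k=\frac{E_\pi(g_k\xi_{\beta_J})}{1+\bar\xi}.$$

By Lemma 4, the numerator is within $Cr^2(E_\pi g_k^2)^{1/2}$ of $c_k^TA_{P_o}B_{P_o}^{-1}\psi(o)$ in $L^2(P_o)$. The latter has squared norm $c_k^TG_{P_o}c_k\le\|c_k\|_G^2$. Hence

$$EX_k^2\le\frac{1+\eta}{1-\eta}\|c_k\|_G^2+Cr^4E_\pi g_k^2.\tag{11}$$

In case (B), $\max_k|X_k|\le S:=4E_\pi|\xi_{\beta_J}|$, and $\|S\|_6\le Cr$. When $\gamma S\le\eta$,

$$\gamma^{-1}\log\sum_k\nu_ke^{-\gamma X_k}\le\gamma^{-1}\sum_k\nu_k\big(e^{-\gamma X_k}-1+\gamma X_k\big)\le e^\eta\sum_k\omega_kX_k^2.$$

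Otherwise the left side is at most $S$, and $E(S1\{\gamma S>\eta\})\le C\gamma^5r^6$.

Choose $\eta$ small relative to $\delta$. In both cases, (4), (5) and (11) then give

$$\Delta\Phi\le(1+\delta/8)\Gamma\Phi+C(\gamma r^4+\gamma^5r^6).$$

Apply Lemma 2 with $\vartheta=1+\delta/8$ and $T=\vartheta n$, so that $\vartheta T\le(1+\delta/2)n$. By (2), the accumulated error satisfies

$$Cn(\gamma r^4+\gamma^5r^6)\le C\gamma D^2/n+C(\gamma^3r^2)(\gamma^2D^2/n)=o(1).$$

The Poisson count falls below $n$ with probability at most $e^{-cn}$. The required comparison of Bayes risks follows. ∎

### A.4 Proof of Theorem 3

The construction follows an idea of Cai and Guo [4]. Let $p=n^4+1$ and $k=\lfloor D/(5\log n)\rfloor$. Let $v\in\mathbb R^{p-1}$ have $k$ entries equal to $\{\log n/(4n)\}^{1/2}$ and all others zero. Then $\|v\|^2\asymp D/n$ and $\|v\|^2\le1/20$.

Under $P_v$, let $(x_1,Y,x_{-1})$ be centered Gaussian. Both $(x_1,Y)$ and $x_{-1}$ have identity covariance, and

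$$\operatorname{cov}(x_{-1},x_1)=\operatorname{cov}(x_{-1},Y)=v.$$

Let $P_0$ correspond to $v=0$. All these laws are regular and satisfy $A_P\succeq I/2$ and $B_P\preceq A_P$. Their parameters are

$$\beta_{P_v}=\frac{(-\|v\|^2,\ v^T)^T}{1-\|v\|^2}.$$

Let $\Theta$ be the set of these parameters. It has at most $n^{4k}+1\le e^D$ points.

Under every alternative, the first coefficient takes the same value, of magnitude at least $c'/\sqrt n$. Thresholding $Z_1$ at half that value gives a Gaussian test whose error probabilities equal some $\epsilon_n$ bounded away from $1/2$ from below. Reporting $\epsilon_n$ or $1-\epsilon_n$ according to the test gives quadratic risk $\epsilon_n(1-\epsilon_n)$ for the target $1\{\beta_1\ne0\}$. This is bounded away from $1/4$ from below.

For Gaussian covariances $I+E$ and $I+E'$ with $\|E\|,\|E'\|<1$, the likelihood ratios to $N(0,I)$ have inner product $\det(I-EE')^{-1/2}$. For $P_v$ and $P_{v'}$, this equals $(1-2v^Tv')^{-1}\le e^{4v^Tv'}$.

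Let $V$ be the overlap of two independent uniformly chosen supports. It is dominated in convex order by a binomial$(k,k/n^4)$ variable. The uniform mixture of the $P_v^{\otimes n}$ therefore has chi-square divergence from $P_0^{\otimes n}$ satisfying

$$1+\chi^2\le En^V\le(1+k/n^3)^k\to1.$$

So the total variation distance tends to zero. Every rule based on the sample has maximal zero-one risk at least $1/2-o(1)$ and maximal quadratic risk at least $1/4-o(1)$. ∎

### A.5 Proof of Corollary 1

Take $D=Cs\log p$. For (i), let $f(\beta)$ be the unit vector indexed by the support, and choose $\delta,\eta$ small relative to $\epsilon$. We use that the maximum of $m$ independent standard normal variables, with or without absolute values, is $\sqrt{2\log m}+O_P(1)$.

Suppose $\mu\ge(1+\epsilon)\mu^*$. Coordinatewise thresholding then recovers the support in $\mathcal G((1-\delta)nG^-)$ with probability tending to one uniformly. Theorem 1 gives a rule with vanishing quadratic risk. Select the model indexed by its largest coordinate. A wrong selection forces a loss of at least $1/2$, so the selection error vanishes.

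Suppose $\mu\le(1-\epsilon)\mu^*$, and that along a subsequence some $\widehat{\mathfrak M}$ succeeds with probability at least $q>0$ for all $P$. The action $qe_{\widehat{\mathfrak M}}$ has risk at most $1-q^2$. Theorem 2 gives a Gaussian rule with risk at most $1-q^2+o(1)$.

Now take the uniform prior on the vectors $\mu1_{\mathfrak M}$ with $|\mathfrak M|=s$. The posterior mode consists of the $s$ largest coordinates of $Z$. By the formula for maxima, it is correct with probability tending to zero. With $\pi$ the posterior, the Bayes risk is

$$1-E\sum_{\mathfrak M}\pi_{\mathfrak M}^2\ge1-E\max_{\mathfrak M}\pi_{\mathfrak M}\to1,$$

a contradiction.

For (ii), take $f(\beta)=\sqrt{n/D}\,\beta^\flat$. When $s/p\to0$, the minimax risk for an $s$-sparse mean in $N(\beta,\sigma^2I_p)$ is $(2+o(1))\sigma^2s\log(p/s)$. The lower bound uses only vectors with entries at most $\sigma\sqrt{2\log p}$ [9; 16, Chapter 8], and these lie in $\Theta_s$ for large $n$. Rounding to $\mathcal N$ and the remainders in Theorems 1 and 2 contribute $o(D/n)$. Since $D\asymp s\log(p/s)$, letting $\delta,\eta\downarrow0$ proves (ii). ∎

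### A.6 Proof of Corollary 2

Under (1), we have $A_P=I+\theta^2e_je_j^T$, $\beta_P=\theta e_j/(1+\theta^2)$ and $\|B_P-K_\rho\|=O(\theta)$. Let $\Theta$ consist of these $p$ parameters, and let $P_0$ be the law with $\theta=0$. Then $G_{P_0}=K_\rho^{-1}$, and Example 1 applies with $D=\log p$.

In $\mathcal G(tK_\rho^{-1})$, standardize the coordinates of $K_\rho^{-1}Z$ to unit variance. Coordinate $j$ then has mean $(1+o(1))\theta\{t/(1-\rho^2)\}^{1/2}$, and all other means are nonpositive. Since $c>2(1-\rho^2)$, coordinate $j$ is the largest with probability tending to one when $t/n$ is close enough to one. Theorem 1 proves (i) as in Section A.5.

For (ii), let $\mathbf x_k$ be the $k$th design column, $\mathbf y$ the response vector, and $T_k=\mathbf x_k^T\mathbf y/\|\mathbf x_k\|$. Relative to the empty model, the criterion at $\{k\}$ equals

$$-T_k^2+\zeta\big\{2\log(p\sqrt n)+\widehat H_k-\log\widehat H_k\big\},\qquad\widehat H_k=\frac{\sum_ix_{ik}^2(y_i-\hat\beta_kx_{ik})^2}{\|\mathbf x_k\|^2}.$$

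Given $\mathbf y$, each inactive column is $N(0,I_n)$, and columns in different blocks are independent. By chi-square concentration, $\|\mathbf x_k\|^2/n$ and $\sum_ix_{ik}^2y_i^2/n$ tend to one in probability, uniformly in $k$. It follows that

$$T_j^2=(c+o_P(1))\log p,\qquad\max_{k\ne j}T_k^2=(2+o_P(1))\log p.$$

Also $\max_{i,k}|\hat\beta_kx_{ik}|=O_P(\log p/\sqrt n)=o_P(1)$, so $\widehat H_k\to1$ uniformly in $k$.

With probability tending to one, the empty model therefore beats $\{j\}$ for all $\zeta\ge1$, and the best inactive singleton beats $\{j\}$ for all $\zeta\le1$. ∎

## B Technical lemmas

### B.1 Lemma 1 and its proof

**Lemma 1.** *Let $P$ be regular, $\|\beta\|,\|\beta'\|\le R$ and $\|v\|=1$. Put $A(\beta)=E_P\{b''(x^T\beta)xx^T\}$.*

*(a) $\|v^T\psi(\beta)\|_6\le C$ and $\|v^T\{\psi(\beta)-\psi(\beta')\}\|_6\le C\|\beta-\beta'\|$.*

*(b) $\|A(\beta)-A(\beta')\|\le C\|\beta-\beta'\|$. If both points are within $t$ of $\beta_P$, then*
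$$\|E_P\{\psi(\beta)-\psi(\beta')\}-A_P(\beta'-\beta)\|\le Ct^2.$$

*(c) $(\beta'-\beta)^TE_P\{\psi(\beta)-\psi(\beta')\}\ge c\|\beta-\beta'\|^2$.*

*Proof.* Part (a) and the Lipschitz bound in (b) follow from Hölder's inequality and the bounds on $b''$ and $b'''$. The rest of (b) follows from

$$E_P\{\psi(\beta)-\psi(\beta')\}=\int_0^1A\big(\beta+u(\beta'-\beta)\big)\,du\,(\beta'-\beta).$$

For (c), note that $E_P(v^Tx)^2\ge M^{-2}$. By the moment bound, there is a constant $t_0$ such that the event $|x^T\beta|>t_0$ contributes at most $M^{-2}/2$ to this expectation. Since $b''$ has a positive minimum on $[-t_0,t_0]$, we get $A(\beta)\succeq cI$ on the ball. The displayed identity then gives (c). ∎

### B.2 Lemma 2 and its proof

**Lemma 2.** *In the setting of Section A.1, let $\Psi$ be a linear combination of $\Phi$ and the entropy of a function of $J$. Let $m(t,\tau)$ be the expected value of $\Psi$ at the posterior given a Poisson$(t)$ number of copies of $O$ and an observation from $\mathcal G(\tau G)$, all independent given $J$. For $T,\vartheta>0$,*

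$$m(T,0)-m(0,\vartheta T)=-\int_0^TE\{\Delta\Psi-\vartheta\Gamma\Psi\}\,dt,$$

*where the integrand is evaluated at the posterior corresponding to $(t,\vartheta(T-t))$.*

*Proof.* Let $m_k(\tau)$ be the same expectation with exactly $k$ copies of $O$. Realize the Gaussian observation as $\tau G^{1/2}\beta_J$ plus a standard Brownian motion at time $\tau$. The posterior satisfies the filtering equation [18, Chapter 9]

$$d\pi_i=\pi_i(\beta_i-\bar\beta)^TG^{1/2}\,d\widehat W_\tau,$$

where $\widehat W$ is the innovation Brownian motion.

The posterior stays in the relative interior of the face of the simplex in which it starts. There $\Psi$ is smooth and bounded, and $\Gamma\Psi$ is continuous and bounded by (4) and (6). Itô's formula gives $m_k'(\tau)=-E\Gamma\Psi$. By definition, $m_{k+1}(\tau)-m_k(\tau)=-E\Delta\Psi$.

Thus $m(t,\tau)=\sum_ke^{-t}t^km_k(\tau)/k!$ is continuously differentiable, with $\partial_tm=-E\Delta\Psi$ and $\partial_\tau m=-E\Gamma\Psi$. Integrating along the segment from $(0,\vartheta T)$ to $(T,0)$ gives the result. ∎

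### B.3 Lemma 3 and its proof

**Lemma 3.** *Assume Condition 1, and let $\mathcal N\subset\Theta$ be a $1/n$-net with at most $e^D$ points, where $\log n\le D=o(n)$. From $\lfloor\delta n/4\rfloor$ observations one can construct $o\in\mathcal N$ such that, for all $P\in\mathcal P$,*

$$P\big\{\|o-\beta_P\|>C\sqrt{D/n}\big\}\le e^{-2D}.$$

*Proof.* For distinct $u,u'\in\mathcal N$, put

$$\mu(u,u')=\frac{(u'-u)^TE_P\psi(u)}{\|u'-u\|}.$$

Estimate it by a median $\hat\mu(u,u')$ of the corresponding sample means over $\lceil32D\rceil$ equal blocks. By Lemma 1(a) and Chebyshev's inequality, each block mean has error at most $C\sqrt{D/n}$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-4D}$. The bound therefore holds for all pairs except with probability $e^{-2D}$.

Let $o$ minimize $\max_{u'}|\hat\mu(u,u')|$ over $u\in\mathcal N$. Since $\|E_P\psi(\beta_P^\flat)\|\le C/n$, the minimum is at most $C\sqrt{D/n}$ on this event. If $o\ne\beta_P^\flat$, Lemma 1(c) gives

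$$c\|o-\beta_P^\flat\|-C/n\le\mu(o,\beta_P^\flat)\le C\sqrt{D/n}.$$

This proves the lemma. ∎

### B.4 Lemma 4 and its proof

The last lemma is a dimension-free version of the usual least favorable tilt for moment restrictions.

**Lemma 4.** *Let $P_0$ be regular, with parameter $\beta_0$, matrices $A,B$ and score $\psi_0=\psi(\beta_0)$. For each $\eta\in(0,1/2]$ there are constants $r_0,C>0$ with the following property. If $\|\beta\|\le R$ and $u=\beta-\beta_0$ satisfies $\|u\|\le r_0$, then some law with density $1+\xi$ relative to $P_0$ has parameter $\beta$, and*

$$|\xi|\le\eta,\qquad\|\xi\|_6\le C\|u\|,\qquad\|\xi-u^TAB^{-1}\psi_0\|_2\le C\|u\|^2,$$

*with norms taken under $P_0$.*

*Proof.* Let $\chi$ clip its argument to $[-\eta/3,\eta/3]$, so that $|\chi(t)-t|\le3t^2/\eta$. Write

$$E_0\big[\{1+\chi(w^T\psi_0)\}\psi(\beta)\big]=-Au+Bw+F(w),$$

where

$$F(w)=\{E_0\psi(\beta)+Au\}+E_0\big[\{\chi(w^T\psi_0)-w^T\psi_0\}\psi_0\big]+E_0\big[\chi(w^T\psi_0)\{\psi(\beta)-\psi_0\}\big].$$

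Testing against unit vectors and using Lemma 1 gives $\|F(w)\|\le C(\|u\|^2+\|w\|^2)$.

Put $w_0=B^{-1}Au$. For small $\|u\|$, the continuous map $w\mapsto w_0-B^{-1}F(w)$ sends the closed ball of radius $\|u\|$ about $w_0$ into itself. By Brouwer's theorem it has a fixed point $w$, and $\|w-w_0\|\le C\|u\|^2$. Define

$$1+\xi=\frac{1+\chi(w^T\psi_0)}{1+E_0\chi(w^T\psi_0)}.$$

Under this law $\psi(\beta)$ has mean zero. The root is unique because the expected working log-likelihood is strictly concave. The three bounds follow from $|\chi|\le\eta/3$, from $|E_0\chi(w^T\psi_0)|\le C\|u\|^2$, and from Lemma 1(a). ∎
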